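# Reference-Based Almost Stochastic Dominance: Polynomial-Time Optimization without a Finite Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based almost stochastic dominance (RSD) requires a random outcome to be preferred to a benchmark by every $m$th order risk-averse utility function in a ball around a reference utility. The known guarantees for optimizing under this constraint have a cost that grows at least like a power of $1/\delta$, where $\delta$ is the accuracy. We prove that, for every fixed order $m\ge2$, the model with finitely many scenarios can be solved in time polynomial in the input length and $\log(1/\delta)$. The result covers $\mathcal L_p$ balls, elicited lottery comparisons, and CRRA, CARA and piecewise polynomial references, and it needs no nondegeneracy assumption. We also prove that no finite reformulation lies behind it. For every $m\ge3$, a portfolio problem with three scenarios has a feasible region that no finite linear, semidefinite, exponential-cone or mixed-binary polynomial program can describe.

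## 1 Introduction

A random outcome $X$ dominates $Y$ in the $m$th order when $\mathbb E[u(X)]\ge\mathbb E[u(Y)]$ for every increasing utility function whose first $m$ derivatives alternate in sign. Dentcheva and Ruszczyński (2003) made this order a constraint in stochastic optimization. The order is conservative, because one implausible utility function can veto a decision (Leshno and Levy 2002). Hu and Stepanyan (2015, 2017) therefore kept only the utility functions in an $\mathcal L_2$ ball around a reference, and called the resulting relation RSD.

The ball changes the nature of the computation. Suppose that an investor has the reference utility $1-(1-x)^3$ and faces three equally likely scenarios. She compares

- $Y$, which pays $0$, $1/2$ and $1$;
- $X(z)$, which pays $z_1$, $z_2$ and $z_3$.

Under third order dominance, the acceptable $z$ form a semialgebraic set. We shall see that under RSD with a small radius they do not, and that the worst-case utility function need not consist of finitely many polynomial pieces. It is therefore not evident that even this problem can be solved efficiently to many digits.

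In this paper we show that the RSD constrained model is solvable in polynomial time for every fixed order (Theorem 1). We also show that finite reformulations cease to exist exactly at the third order (Theorem 2).

Earlier work follows two routes. The first is finite reformulation, as in Dentcheva and Ruszczyński (2003) for second order dominance and Armbruster and Delage (2015) for concave utility functions consistent with elicited comparisons. The second is approximation. Hu and Stepanyan (2015) use Bernstein polynomials and cut generation. For the square-root reference, their error bound asks for a degree of order $\delta^{-4}$, and their iteration bound is exponential in the degree. Wu and Xu (2022) and Guo et al. (2024) use piecewise linear functions for Kantorovich balls and moment conditions, with error bounds governed by the mesh width. To our knowledge, no bound polynomial in $\log(1/\delta)$ was known for RSD with a continuous weighting measure, even for $m=2$.

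Our algorithm bisects the cells of a mesh on which an optimality condition fails. The closest method is that of Flinth et al. (2023) for total variation minimization. They prove eventual linear convergence when the optimal measure is finitely supported and nondegenerate, which is false here. We add pieces of the reference utility to the approximation space and prove a localization theorem that holds on every mesh (Theorem 3). This one theorem bounds both the number of cells bisected in an iteration and the number of iterations.

Several ideas in the proofs come from elsewhere. The $m$-fold integrated residual is a standard certificate in shape-constrained estimation (Balabdaoui and Wellner 2007). The decay argument is a form of hole filling (Widman 1971), related to decay estimates for spline projections (de Boor 1976). Charging iterations to a few decisive constraints follows Clarkson (1995). The obstruction to finite reformulation is the chattering that Robbins (1980) found at third order state constraints in optimal control.

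Section 2 recalls RSD and gives two basic propositions. Section 3 states the main results, builds the approximation and proves the localization theorem. Section 4 analyzes the algorithm, and Section 5 treats the three-scenario portfolio. Conclusions are drawn in Section 6.

## 2 Reference-Based Almost Stochastic Dominance (RSD)

Fix integers $m\ge2$ and $p\ge1$, and scale outcomes to $[0,1]$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $m$ and $p$. Let $\mathfrak K$ be the set of continuous functions on $[0,1]$ such that

- **(A1)** $(-1)^{i-1}u^{(i)}\ge0$ on $(0,1)$, in the sense of distributions, for $i=1,\dots,m$;
- **(A2)** $u(0)=0$ and $u(1)=1$.

**Definition 2.1.** Let $r\in\mathfrak K$ be the reference, $\mu$ a probability measure on $[0,1]$, $\epsilon\in(0,1)$, $M>1$ and $\kappa:=M/(1-\epsilon)$. Let each of $\nu_1,\dots,\nu_{n_0}$ be a difference of two finitely supported probability measures. Denote by $\mathfrak U$ the set of $u\in\mathfrak K$ satisfying

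- **(A3)** $c_0(u):=\int|u-r|^p\,d\mu-\epsilon^p\le0$;
- **(A4)** $u\le\kappa r$;
- **(A5)** $c_i(u):=-\int u\,d\nu_i\le0$ for $i=1,\dots,n_0$.

We write $X\succeq Y$ if $\mathbb E[u(X)]\ge\mathbb E[u(Y)]$ for all $u\in\mathfrak U$.

The relation of Hu and Stepanyan is the case $p=2$, $n_0=0$. For $p=1$ and Lebesgue $\mu$, condition (A3) is a Kantorovich ball. Condition (A5) records elicited comparisons, which we assume the reference satisfies strictly. We fix $\omega>0$ with $c_i(r)\le-\omega$ for all $i\ge0$. If $n_0=0$, one may take $\omega=\epsilon^p$.

Each $c_i$ is convex and $2p$-Lipschitz on $\mathfrak K$ in the uniform norm. By concavity and (A4), the members of $\mathfrak U$ have modulus of continuity at most $\kappa r$. Hence $\mathfrak U$ is compact.

For $1\le j\le m-1$ and $0<t\le1$, put
$$q_j(x):=1-(1-x)^j,\qquad k_t(x):=1-(1-x/t)_+^{m-1}.$$
The first proposition is classical (cf. Williamson 1956).

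**Proposition 1.** *The set $\mathfrak K$ consists of the functions*
$$u=\sum_{j=1}^{m-1}\lambda_jq_j+\int_{(0,1)}k_t\,P_u(dt),\tag{1}$$
*where the $\lambda_j$ and the measure $P_u$ are nonnegative with total mass one. Moreover,*
$$P_u(dt)=\frac{(-1)^{m-1}t^{m-1}}{(m-1)!}\,u^{(m)}(dt).\tag{2}$$

*Proof.* Taylor's formula at $1$ with integral remainder gives (1) and (2), with $\lambda_j=(-1)^{j-1}u^{(j)}(1-)/j!$. Letting $x\downarrow0$ in that formula shows that the mass is one. The converse follows by differentiation. ∎

The second proposition repairs small violations of the constraints. Let
$$C_0:=2\kappa+5p\kappa\Big(\frac1\omega+\frac1{\kappa-1}\Big).$$

**Proposition 2.** *Let $0<\eta<1$. If $u\in\mathfrak K$, $u\le\kappa r+\eta$ and $c_i(u)\le\eta$ for all $i$, then some $\hat u\in\mathfrak U$ has $\|\hat u-u\|_\infty\le C_0\sqrt\eta$.*

*Proof.* Choose $a$ with $r(a)=\sqrt\eta$, so that $u(a)\le2\kappa\sqrt\eta$. Let $d(x):=u(a+(1-a)x)-u(a)$. Monotonicity and concavity give
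$$u(x)-u(a)\le d(x)\le\min\{u(x),\,u(a)x/a\}.$$
Using the first upper bound for $x\ge a$ and the second for $x\le a$, we get $d\le(\kappa+\sqrt\eta)r$. The function $u_1:=d+u(a)r$ lies in $\mathfrak K$, and
$$\|u_1-u\|_\infty\le2\kappa\sqrt\eta,\qquad u_1\le(\kappa+3\kappa\sqrt\eta)r,\qquad c_i(u_1)\le5p\kappa\sqrt\eta.$$
Take $\hat u:=(1-s)u_1+sr$ with $s:=\min\{1,(C_0-2\kappa)\sqrt\eta\}$. By convexity it satisfies (A3)–(A5). ∎

If $r$ is $m$ times differentiable on $(0,1]$, then reading (A1) with classical derivatives there gives the same relation $\succeq$. Indeed, the Bernstein polynomials of $u\in\mathfrak U$ lie in $\mathfrak K$ and converge to $u$, and their repairs are polynomials plus multiples of $r$.

Proposition 2 also allows us to change the reference. Suppose $\tilde r\in\mathfrak K$ and $2p\kappa\|r-\tilde r\|_\infty\le\eta\le\omega/2$. Then $\tilde r$ satisfies its own constraints with margin $\omega/2$, and a member of either utility set violates the constraints of the other by at most $\eta$. Their Hausdorff distance in the uniform norm therefore satisfies
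$$\mathbb H\big(\mathfrak U(r),\mathfrak U(\tilde r)\big)\le2C_0\sqrt\eta.\tag{3}$$

**Definition 2.2.** A piecewise polynomial is *rational* if it is given by listing rational breakpoints and all of its rational coefficients. A reference $r$ is *effective* if a rational piecewise polynomial $\tilde r\in\mathfrak K$ with $\|r-\tilde r\|_\infty\le2^{-b}$ can be computed in time polynomial in $b$.

The CRRA references $x^a$ with rational $0<a<1$ are effective, as are the CARA references $(1-e^{-ax})/(1-e^{-a})$ with rational $a>0$. To see this, with constants depending on $a$, discard the mass of $P_r$ below $2^{-Cb}$. On each remaining interval $[2^{-i-1},2^{-i}]$, replace $r^{(m)}$ by a rounded Taylor polynomial of degree $O(b)$ at the midpoint, with relative error $2^{-b}$. Then round the $\lambda_j$ and normalize. By (1), the result lies in $\mathfrak K$ and has uniform error $O(2^{-b})$.

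## 3 Optimization Model with an RSD Constraint

### 3.1 RSD Constrained Model and Main Results

Let $\pi(z):=\min_{u\in\mathfrak U}\mathbb E[u(X(z))-u(Y)]$. We study
$$\xi:=\max_{z\in\Psi}f(z),\qquad\Psi:=\{z\in\mathfrak Z:\pi(z)\ge0\},\tag{RSD-P}$$
with $\xi=-\infty$ if $\Psi$ is empty. The input consists of the following rational data, written in binary:

- a nonempty polytope $\mathfrak Z$ and an affine objective $f$;
- finitely many scenarios with their probabilities, the values of $Y$, and the values of $X$ as affine maps from $\mathfrak Z$ to $[0,1]$;
- the numbers $\epsilon,M,\omega$ and the measures $\nu_i$;
- the measure $\mu$, made of finitely many atoms and a step density.

The reference is either a rational piecewise polynomial included in the input, or a fixed effective function.

**Theorem 1.** *Fix $m\ge2$ and $p\ge1$. Given $\delta\in(0,1)$, a deterministic algorithm either correctly reports that (RSD-P) is infeasible or returns $z\in\mathfrak Z$ with*
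$$\pi(z)\ge-\delta,\qquad f(z)\ge\xi-\delta.$$
*Its number of bit operations is polynomial in the input length and $\log(1/\delta)$. If the input also contains $z_0\in\mathfrak Z$ and $s_0>0$ with $\pi(z_0)\ge s_0$, the returned point can be made exactly feasible.*

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$, called definable, that contains the semialgebraic sets, is closed under first-order definitions, and whose subsets of $\mathbb R$ are finite unions of points and intervals (van den Dries 1998). One such structure contains the graph of the exponential function (Wilkie 1996). In that structure, every projection of a set given by finitely many polynomial, semidefinite, power-cone, exponential-cone and binary constraints is definable.

**Theorem 2.** *(i) If $m=2$ and $r$ is piecewise polynomial, then $\Psi$ is semialgebraic.*

*(ii) Let $m\ge3$, $p=2$, $n_0=0$, $M>1$ and $r(x)=1-(1-x)^m$, and let $\mu$ be Lebesgue measure. In three equally likely scenarios, let $Y$ pay $(0,\frac12,1)$ and let $X(z)$ pay $z\in\mathfrak Z=[0,1]^3$. For every sufficiently small $\epsilon>0$, the set $\Psi$ is not definable in any o-minimal structure.*

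Theorem 1 is proved in Section 4, Theorem 2(ii) in Section 5, and Theorem 2(i) in the appendix.

### 3.2 Approximation using Splines and Pieces of the Reference

The main task is to evaluate $\pi(z)$. Until the proof of Theorem 1, let $r$ be a rational piecewise polynomial, let $z$ be a fixed rational point, and let $\delta$ be a power of $1/2$. Write $\nu$ for the law of $X(z)$ minus the law of $Y$. Let $S$ be the total bit length of $\nu$, $\delta$ and the data of $\mathfrak U$. Let $D=O(S)$ be the larger of $m$ and the degree of $r$.

The *data points* $T_0$ are $0$, $1$, the atoms of $\nu$, $\nu_i$ and $\mu$, and the breakpoints of $r$ and of the density of $\mu$. They divide $[0,1]$ into $N=O(S)$ open *data intervals*.

We first move the constraints into the objective. Put
$$\alpha:=\frac{\delta^2}{8C_0^2},\qquad\beta:=\frac{8\kappa r'(0)}{\alpha^3}.$$
For $p\ge2$, let $\psi(s):=|s|^p$. For $p=1$, let $\psi(s):=s^2/(2\alpha)$ if $|s|\le\alpha$, and $\psi(s):=|s|-\alpha/2$ otherwise. Set $\bar c_0(u):=\int\psi(u-r)\,d\mu-\epsilon^p$, and $\bar c_i:=c_i$ for $i\ge1$. Then $0\le c_i-\bar c_i\le\alpha$. Define the convex functional
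$$F(u):=\int u\,d\nu+\frac\alpha2\int(u-r)^2dx+\frac\beta2\int(u-\kappa r)_+^2dx+\frac\beta2\sum_{i\ge0}\bar c_i(u)_+^2.$$

**Proposition 3.** *If $u\in\mathfrak K$ and $F(u)\le\inf_{\mathfrak K}F+\alpha$, then $|\int u\,d\nu-\pi(z)|\le\delta$.*

*Proof.* Evaluating $F$ on $\mathfrak U$ gives $\inf_{\mathfrak K}F\le\pi(z)+\alpha/2$. Hence $\int u\,d\nu\le\pi(z)+3\alpha/2$, and the other terms of $F(u)$ sum to less than $4$. Since $r'(0)\ge1$, it follows that $c_i(u)\le2\alpha$ and
$$\int(u-\kappa r)_+^2dx<\frac{\alpha^3}{\kappa r'(0)}.$$
If $u-\kappa r$ exceeded $2\alpha$ at a point, it would exceed $\alpha$ on the next interval of length $\alpha/(\kappa r'(0))$. That interval cannot reach $1$, where $u<\kappa r$, so this contradicts the integral bound. Proposition 2 with $\eta=2\alpha$ now places $u$ within $\delta/2$ of $\mathfrak U$. Thus $\int u\,d\nu\ge\pi(z)-\delta$. ∎

With $v:=u-r$, the derivative of $F$ at $u$ is the signed measure
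$$\gamma_u:=\nu+\big(\alpha v+\beta(u-\kappa r)_+\big)dx+\beta\bar c_0(u)_+\psi'(v)\mu-\beta\sum_{i\ge1}c_i(u)_+\nu_i.$$
The *reduced cost* of $k_t$ is $G_u(t):=\int(k_t-u)\,d\gamma_u$. From the data we can compute an integer $\Lambda=2^{O(S)}$ such that the following hold for all $u,w\in\mathfrak K$.

- **(B1)** In total variation, $\|\gamma_u\|\le\Lambda$ and $\|\gamma_u-\gamma_w\|\le\Lambda\|u-w\|_\infty$.
- **(B2)** $G_u$ is $\Lambda$-Lipschitz on $(0,1]$.
- **(B3)** On each data interval, $\gamma_u$ has a continuous density $g(v)+\rho$, with $\rho\ge0$ and $\rho v\ge0$. The function $g$, which depends on $u$ and the interval, is odd, increasing and $\Lambda$-Lipschitz on $[-1,1]$, and $sg(s)\ge\alpha s^2$.

Properties (B1) and (B3) are read off the formula, with $\rho=\beta(u-\kappa r)_+$. For (B2), note that $|\partial_tk_t(x)|\le(m-1)t^{-1}\mathbf 1_{\{0<x<t\}}$. Also $|\gamma_u|((0,t))\le2^{O(S)}t$, because the density is at most $2^{O(S)}$ and all positive data points are at least $2^{-O(S)}$.

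By (B1), we have $|G_u|\le\Lambda$, $\|G_u-G_w\|_\infty\le2\Lambda\|u-w\|_\infty$, and
$$0\le F(w)-F(u)-\int(w-u)\,d\gamma_u\le\frac\Lambda2\|w-u\|_\infty^2.\tag{4}$$

Set
$$\tau:=\frac{\alpha^2}{256\Lambda},\qquad L:=\lceil\log_2(\Lambda/\tau)\rceil=O(S).$$
A *mesh* $T$ is a set of nodes obtained from $T_0$ by repeated bisection, to depth at most $L$. Its *cells* are the open intervals between consecutive nodes. Let $T_L$ be the finest mesh, and let $h\ge2^{-O(S)}$ be its least cell length.

For a cell $I$ with $P_r(I)>0$, define the *reference piece*
$$r_I:=\frac1{P_r(I)}\int_Ik_t\,P_r(dt).$$
Let $\mathfrak K(T)$ be the convex hull of the $q_j$, the $k_t$ for nodes $t>0$, and the $r_I$. These generators are rational piecewise polynomials of degree at most $D$ on each cell. Let $u_T$ be the unique minimizer of $F$ on $\mathfrak K(T)$, and write $G_T:=G_{u_T}$.

Every generator $w$ satisfies $\int(w-u_T)\,d\gamma_{u_T}\ge0$, with equality if it has positive weight in $u_T$. Therefore, for all nodes $t>0$ and cells $I$,
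$$G_T(t)\ge0,\quad G_T(t)P_{u_T}(\{t\})=0,\quad\int_IG_T\,dP_r\ge0,\quad\int_IG_T\,dP_{u_T}=0.\tag{5}$$
The same inequality for the $q_j$, together with (1) and (4), gives
$$F(w)\ge F(u_T)+\int G_T\,dP_w\qquad\text{for all }w\in\mathfrak K.\tag{6}$$
By (5) and (B2), $G_T\ge-\tau$ on every cell of depth $L$. In particular,
$$F(u_{T_L})\le\inf_{\mathfrak K}F+\tau.\tag{7}$$
The mesh $T_L$ is exponentially large and is used only in the analysis.

### 3.3 Relationship between the Mesh Solution and the Reference

For a mesh $T$, define $H(t):=t^{m-1}G_T(t)/(m-1)!$ and $H(0):=0$. A *contact cell* is a cell whose closure contains a zero of $H$. By (5), if $I$ is not a contact cell, then $G_T>0$ on its closure, and that closure carries no mass of $P_{u_T}$.

The next theorem says that all but a few contact cells lie where $u_T$ has essentially merged with the reference.

**Theorem 3.** *There is $n_*=O(S^{2m+2})$ with the following property. For every mesh $T$ and data interval $J$, there is an open interval $\mathcal C$, the core, which is empty or has endpoints in $T\cap J$, such that*

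*(a) at most $n_*$ contact cells of $J$ lie outside $\mathcal C$;*

*(b) $|G_T|\le\tau$ on $\mathcal C$;*

*(c) $|P_{u_T}-P_r|(\mathcal C)\le\tau/(N\Lambda)$.*

The proof rests on two lemmas. Fix $T$ and $J$, and write $u=u_T$ and $v=u-r$. Differentiating the definition of $H$ gives $H^{(m)}=-\gamma_u$, so
$$H^{(m)}=-g(v)-\rho\qquad\text{on }J.\tag{8}$$
Define the energy of an interval $W$ and the flux at a point $x\in J$ by
$$e(W):=\int_Wv\,g(v)\,dx,\qquad B(x):=\sum_{j=0}^{m-1}(-1)^jv^{(j)}(x+)H^{(m-1-j)}(x).$$

**Lemma 3.1.** *For nodes $a<b$ in $J$, we have $e([a,b])\le B(a)-B(b)$.*

*Proof.* On $J$, the function $H$ is $C^m$, and $v$ is a piecewise polynomial of class $C^{m-2}$. The derivative of $B$ telescopes. By (2) and (8),
$$dB=vH^{(m)}dx+(-1)^{m-1}H\,v^{(m)}(dx)=-\big(vg(v)+\rho v\big)dx+G_T\,d(P_u-P_r).$$
Integrate over $(a,b]$, and use $\rho v\ge0$ and (5). ∎

Let $w$ be a polynomial of degree at most $D$ on an interval $Q$, and let $s=\max_Q|w|$. Markov's inequality states that $|w'|\le2D^2s/|Q|$. Hence $|w|\ge s/2$ on a subinterval of length $|Q|/(4D^2)$, and
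$$\max_Q|w^{(j)}|\le(2D^2/|Q|)^js,\qquad s\le4D|Q|^{-1/2}\|w\|_{L^2(Q)}.\tag{9}$$

A *block* is the closure of a run of consecutive cells of $J$ containing exactly $2m$ contact cells. Blocks have two useful properties.

First, a block contains at least $m$ distinct zeros of $H$. By Rolle's theorem, each of $H',\dots,H^{(m-1)}$ vanishes somewhere in its interior.

Second, nodes divide a block into at most $4m+1$ intervals on which $v$ is a polynomial of degree at most $D$. These are the contact cells and the maximal runs of other cells.

**Lemma 3.2.** *Let $W_-,W,W_+$ be consecutive blocks with union $W'$, and let $A:=\int_{W'}|g(v)|\,dx$. Then*
$$|H^{(m-1-j)}|\le A|W|^j\quad\text{on }W,\qquad0\le j\le m-1.\tag{10}$$
*If also $|W_\pm|\le2|W|$, then some node $a\in W$ satisfies $|B(a)|\le\Gamma e(W')$, where $\Gamma=CD^{2m}\ge1$.*

*Proof.* Let $y_\pm\in W_\pm$ be interior zeros of $H^{(m-1)}$. By (8), $H^{(m)}\le|g(v)|$. For $x\in W$ we obtain
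$$H^{(m-1)}(x)=\int_{y_-}^xH^{(m)}\le A,\qquad-H^{(m-1)}(x)=\int_x^{y_+}H^{(m)}\le A.$$
Integrating from zeros of the lower derivatives in $W$ proves (10).

Now choose one of the polynomial intervals $Q\subset W$ with $|Q|\ge|W|/(4m+1)$. Let $a$ be its left endpoint, and let $s:=\max_Q|v|$. By (9) and (10),
$$|B(a)|\le CD^{2m-2}sA.$$
Since $g$ is odd and increasing, we have pointwise
$$\tfrac s2|g(v)|\le vg(v)+\tfrac s2g(\tfrac s2).$$
The subinterval of $Q$ on which $|v|\ge s/2$ gives $\frac s2g(\frac s2)\le4D^2e(Q)/|Q|$. Integrating the pointwise inequality over $W'$, whose length is at most $5(4m+1)|Q|$, yields $sA\le CD^2e(W')$. ∎

*Proof of Theorem 3.* Let $\ell:=\lceil\log_2(1/h)\rceil=O(S)$. Among any $2\ell+1$ consecutive blocks, some three consecutive ones satisfy $|W_\pm|\le2|W|$. Otherwise we could start at the middle block and move $\ell$ times to a neighbor more than twice as long. The direction could never reverse, and the last block would be longer than $2^\ell h\ge1$.

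Divide $J$ from left to right into groups $\Sigma_1,\dots,\Sigma_n$ of $2\ell+1$ blocks each, leaving a remainder with fewer than $2m(2\ell+1)$ contact cells. By Lemma 3.2, each $\Sigma_i$ contains a node $a_i\in J$ with $|B(a_i)|\le\Gamma e(\Sigma_i)$.

Put $E_i:=e(\Sigma_i\cup\dots\cup\Sigma_{n+1-i})$. For $2i<n$, Lemma 3.1 gives
$$E_{i+1}\le B(a_i)-B(a_{n+1-i})\le\Gamma(E_i-E_{i+1}).$$
Since $E_1\le\Lambda$, it follows that $E_{i+1}\le\Lambda(1+1/\Gamma)^{-i}$.

Let $\eta=2^{-O(S)}$ be a number to be fixed below, and choose $i_0=O(\Gamma S)$ with $\Lambda(1+1/\Gamma)^{-i_0}\le\alpha\eta^2$. If $n\le2i_0$, take $\mathcal C$ empty. Otherwise let $\mathcal C':=\Sigma_{i_0+1}\cup\dots\cup\Sigma_{n-i_0}$, and obtain $\mathcal C$ by removing its first and last blocks. In both cases $O(\ell i_0)=O(S^{2m+2})$ contact cells lie outside $\mathcal C$, which proves (a).

In the second case, (B3) gives $\|v\|_{L^2(\mathcal C')}\le\eta$. By (10), $|H|\le\Lambda\eta$ on $\mathcal C$. As $t\ge h$ there,
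$$|G_T|\le(m-1)!\,h^{1-m}\Lambda\eta\qquad\text{on }\mathcal C.$$
By (9), on each cell of $\mathcal C$ both $|v^{(m-1)}|$ and $|v^{(m)}|$ are at most $\eta':=4Dh^{-1/2}(2D^2/h)^m\eta$. There are at most $1/h$ nodes in $\mathcal C$, so (2) gives
$$|P_u-P_r|(\mathcal C)\le(1+2/h)\eta'.$$
A suitable $\eta=2^{-O(S)}$, independent of $T$ and $J$, now yields (b) and (c). ∎

## 4 Cell Bisection Algorithm for Model (RSD-P)

We use two standard facts.

- **(F1)** Suppose that a convex function on a rational polytope is $2^b$-Lipschitz and can be evaluated to any precision in polynomial time. Then a rational point of the polytope with value within $2^{-b}$ of the minimum can be found in time polynomial in $b$ and the input length. This is the ellipsoid method applied to a truncated epigraph over the affine hull (Grötschel et al. 1988, Section 4.3).
- **(F2)** The real roots of a rational univariate polynomial can be isolated and approximated to $b$ bits, and its signs between the roots determined, in time polynomial in $b$ and its bit length (Basu et al. 2006, Chapter 10).

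**Algorithm 1 (evaluation of $\pi(z)$).**

**Step 1.** Let $T=T_0$.

**Step 2.** Compute $\tilde u\in\mathfrak K(T)$ with rational weights, and a function $\tilde G$ for which $t^{m-1}\tilde G(t)$ is a rational piecewise polynomial, such that
$$F(\tilde u)\le F(u_T)+\tau,\qquad\|\tilde G-G_T\|_\infty\le\tau.$$

**Step 3.** If $\tilde G\ge-\alpha/2$ on $(0,1]$, return $\tilde u$.

**Step 4.** Bisect every cell on which $\tilde G$ takes a value below $-2\tau$, and go to Step 2.

**Theorem 4.** *Algorithm 1 stops after $O(S^{2m+4})$ iterations, uses $O(S^{4m+7})$ cells, and runs in time polynomial in $S$. Its output satisfies $|\int\tilde u\,d\nu-\pi(z)|\le\delta$.*

*Proof.* **Correctness.** At termination, $G_T\ge-\alpha/2-\tau$. By (6),
$$F(\tilde u)\le\inf_{\mathfrak K}F+\alpha/2+2\tau\le\inf_{\mathfrak K}F+\alpha,$$
so Proposition 3 applies.

**Growth of the mesh.** On a bisected cell, $G_T$ takes a value below $-\tau$. Such a cell has depth less than $L$, so $T$ remains a mesh. It is a contact cell, and by Theorem 3(b) it lies outside the cores. Thus an iteration bisects at most $Nn_*$ cells. On the closure in $(0,1]$ of every other cell,
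$$G_T\ge-3\tau.\tag{11}$$

**Number of iterations.** Apply Theorem 3 to the finest mesh $T_L$, and write $u^*:=u_{T_L}$. In this part of the proof, cores and contact cells refer to $T_L$. The *key points* are the endpoints of the cores and the midpoints of the contact cells outside the cores. There are at most $N(n_*+2)$ of them.

During the whole run, a given point lies in at most $L$ bisected cells. Hence, unless the algorithm has already stopped, one of the first $N(n_*+2)L+1$ iterations has the property that no cell meeting the criterion of Step 4 contains a key point. We show that the algorithm stops in that iteration. Let $T$ be its mesh, and let $\mathcal O$ be the union of the cores.

Outside $\mathcal O$, the measure $P_{u^*}$ is carried by the closures of the contact cells outside the cores. Each of these cells lies in a cell of $T$ that contains a key point. By (11),
$$\int_{(0,1)\setminus\mathcal O}G_T\,dP_{u^*}\ge-3\tau.$$

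A cell of $T$ that meets a core either lies inside it or contains one of its endpoints. We apply (5) to cells of the first kind and (11) to those of the second. Since $P_r$ has no atoms in $\mathcal O$, this gives $\int_{\mathcal O}G_T\,dP_r\ge-3\tau$. Theorem 3(c) and $|G_T|\le\Lambda$ then imply
$$\int_{\mathcal O}G_T\,dP_{u^*}\ge-4\tau.$$

Combining these bounds with (6) and (7), we obtain $F(u_T)\le\inf_{\mathfrak K}F+8\tau$. Suppose that $G_T(t)<-\alpha/4$ for some $t$. With $\theta:=\alpha/(4\Lambda)$, inequality (4) gives
$$F\big(u_T+\theta(k_t-u_T)\big)<F(u_T)-\frac{\alpha^2}{32\Lambda}=F(u_T)-8\tau,$$
a contradiction. So $\tilde G\ge-\alpha/4-\tau\ge-\alpha/2$, and the algorithm stops. The stated bounds on iterations and cells follow.

**Cost of an iteration.** All nodes have $O(S)$ bits, so the generators of $\mathfrak K(T)$ have polynomial bit length. For rational weights, evaluating $F$ requires only integrals of rational polynomials between roots of rational polynomials. By (F2) and (F1), we can minimize $F$ over the simplex of weights to any accuracy $2^{-O(S)}$ in polynomial time.

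Strong convexity gives $F(\tilde u)-F(u_T)\ge\frac\alpha2\|\tilde u-u_T\|_{L^2}^2$. By (9), such an accuracy therefore suffices to ensure $\|\tilde u-u_T\|_\infty\le\tau/(4\Lambda)$, and hence $\|G_{\tilde u}-G_T\|_\infty\le\tau/2$.

By (F2), we can approximate $\gamma_{\tilde u}$ within $\tau/2$ in total variation by a measure $\tilde\gamma$ with rational atoms and a rational piecewise polynomial density. Set $\tilde G(t):=\int(k_t-\tilde u)\,d\tilde\gamma$. This implements Step 2. Steps 3 and 4 are univariate sign tests. Only the mesh passes from one iteration to the next, so bit lengths do not accumulate. ∎

*Proof of Theorem 1.* We may assume that $\delta$ is a power of $1/2$. By (3), we can replace $r$ by a rational piecewise polynomial $\tilde r$ of polynomial size while changing $\pi$ uniformly by at most $\delta/16$. Every utility function in the new set is concave and $\kappa\tilde r'(0)$-Lipschitz. The new $\pi$ is thus concave and has a Lipschitz constant of polynomial bit length. Theorem 4 evaluates it to any precision.

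For rational $\theta$, let $\phi_\theta(z):=\min\{\pi(z),f(z)-\theta\}$, with the original $\pi$. By (F1), we can compute $z_\theta\in\mathfrak Z$ and a number $y_\theta$ with
$$|y_\theta-\max_{\mathfrak Z}\phi_\theta|\le\delta/4,\qquad\phi_\theta(z_\theta)\ge y_\theta-\delta/4.$$
Accept $\theta$ if $y_\theta\ge-\delta/4$. Every $\theta\le\xi$ is accepted. Every accepted $\theta$ has $\pi(z_\theta)\ge-\delta/2$ and $f(z_\theta)\ge\theta-\delta/2$.

If $\min_{\mathfrak Z}f$ is rejected, the model is infeasible. Otherwise, since $\max_{\mathfrak Z}f+1$ is rejected, bisection finds an accepted $\theta$ and a rejected $\theta'\le\theta+\delta/2$. Then $\xi<\theta'$, and $z_\theta$ is the required point.

Given $z_0$ and $s_0$, run the procedure with an accuracy $\delta'\le s_0$, and mix the result with $z_0$, giving $z_0$ the weight $\delta'/s_0$. By concavity the mixture is feasible. Its objective value is at least $\xi-\delta'(1+(\max_{\mathfrak Z}f-\min_{\mathfrak Z}f)/s_0)$. A number $\delta'$ of polynomial bit length makes this at least $\xi-\delta$. ∎

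## 5 Case Study: A Portfolio with Three Scenarios

We now prove Theorem 2(ii), so $m\ge3$. We first construct the profile by which a worst-case utility function departs from the reference near one outcome. We then recover this profile from the boundary of $\Psi$.

### 5.1 The Worst-Case Profile

Let $\Delta_y$ denote the unit mass at $y$.

**Lemma 5.1.** *There are compactly supported $V,H\in C^1(\mathbb R)$, with $H\ge0$, such that*

*(a) $H^{(m)}=-\Delta_0-V$;*

*(b) $\sigma:=dx+(-1)^{m-1}V^{(m)}$ is a nonnegative measure, and $H=0$ on its support;*

*(c) $V'$ is not definable in any o-minimal structure.*

*Proof.* **Existence.** Minimize $\int(V^2/2+H)$ over nonnegative $H\in L^1(\mathbb R)$ for which $V:=-H^{(m)}-\Delta_0$ lies in $L^2(\mathbb R)$. A smooth cutoff $H_0$ of $1-x_+^{m-1}/(m-1)!$ near the origin is feasible. On an interval $I$ of length $\ell$, the scaled Sobolev inequality reads
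$$\|w^{(j)}\|_{L^2(I)}\le C\big(\ell^{m-j}\|w^{(m)}\|_{L^2(I)}+\ell^{-j-1/2}\|w\|_{L^1(I)}\big),\qquad0\le j\le m.\tag{12}$$
Along a minimizing sequence, it bounds $H-H_0$ locally in $W^{m,2}$. Weak compactness and lower semicontinuity give a minimizer. The minimizer is unique, because the objective is strictly convex in $V$ and an integrable polynomial is zero.

The derivative of the objective in a direction $\varphi\in C_c^\infty$ is $\langle\sigma,\varphi\rangle$. It is nonnegative when $\varphi\ge0$, and zero when $\varphi$ is supported in $\{H>0\}$. This proves (b). Both $V^{(m)}$ and $H^{(m)}$ are measures, so $V,H\in C^{m-2}\subset C^1$.

**Compact support.** We use an energy argument in the manner of Bernis (1984). For $x>0$, let $E(x):=\int_x^\infty(V^2/2+H)$. If $E(x)>0$, put $\ell:=E(x)^{1/(2m+1)}$ and $d:=E(x)-E(x+\ell)$. Compare $H$ with $\chi H$, where $\chi$ decreases smoothly from $1$ to $0$ on $[x,x+\ell]$ and $|\chi^{(j)}|\le C\ell^{-j}$. Minimality and (12) give
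$$E(x)\le C(d+\ell^{-2m-1}d^2)\le2Cd.$$
Each such step therefore reduces $E$ by a fixed factor. The step lengths are summable, so $E$ vanishes at a finite point. The left side is treated in the same way.

**Proof of (c).** Suppose $V'$ is definable. A definable function of one variable is $C^m$ off a finite set, and its derivatives are definable (van den Dries 1998, Chapter 7). Hence finitely many points divide $\mathbb R$ into intervals on which $\sigma$ is zero or has a positive density. On intervals of the second kind, $H\equiv0$.

Let $a<b$ be the extreme points of the support of $H$, and suppose $a<0$. Then $\sigma=0$ on some interval $(a,c)$, and we choose $c\le0$ maximal. With $A:=\sigma(\{a\})\ge0$, integration of (a) and (b) gives $H(x)=h_A(x-a)$ on $[a,c]$, where
$$h_A(y):=(-1)^m\Big(\frac{Ay^{2m-1}}{(2m-1)!}-\frac{y^{2m}}{(2m)!}\Big).$$
For $0\le j\le2m-1$, the only possible positive zero of $h_A^{(j)}$ is $(2m-j)A$. Thus no two of these derivatives share a positive zero.

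If $c<0$, then $c$ lies in the support of $\sigma$. This forces $H(c)=H'(c)=0$, which is impossible. Hence $H(x)=h_A(x-a)$ on $[a,0]$. Likewise, if $b>0$, then $H(x)=h_{A'}(b-x)$ on $[0,b]$ for some $A'\ge0$.

At least one of the two cases occurs, so $H(0)$ and $H'(0)$ are not both zero. Since $H\ge0$, we get $H(0)>0$, and both cases occur.

If $m$ is odd, nonnegativity near $a$ and $b$ forces $A=A'=0$. Then $H'(0)$ is positive from the left and negative from the right, a contradiction.

If $m$ is even, uniqueness makes $H$ and $V$ even, so $H'(0)=V'(0)=0$. Then $h_A'$ and $h_A^{(m+1)}$ share the positive zero $-a$, again a contradiction. ∎

### 5.2 Effect on the Feasible Region

*Proof of Theorem 2(ii).* By Lemma 5.1(a), $\int V=-1$. Put $V_s(x):=m!\,s^mV(x/s)$, and choose $s>0$ with $2\|V_s\|_{L^2}^2=\epsilon^2$. Then $s\to0$ as $\epsilon\to0$. Let $(-R,R)$ contain the supports of $V$ and $H$.

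For $|t-\frac12|\le sR$, define $\zeta=\zeta(t)\in(0,1)$ by
$$r(t)+r(\zeta)+2V_s(0)=1,$$
and set
$$z(t):=(t,\tfrac12,\zeta),\qquad u_t:=r+V_s(\cdot-t)+V_s(\cdot-\zeta).$$
As $s\to0$, $\zeta$ tends uniformly to $r^{-1}(2^{-m})\in(0,\frac12)$. For small $\epsilon$, the intervals of radius $sR$ around $t$ and $\zeta$ are therefore disjoint and stay in a fixed compact subset of $(0,1)$, and the second excludes $\frac12$.

Since $(-1)^{m-1}r^{(m)}=m!$, Lemma 5.1(b) gives $(-1)^{m-1}u_t^{(m)}\ge0$. As $u_t=r$ near $0$ and $1$, integration from $1$ shows that $u_t\in\mathfrak K$. Condition (A3) holds with equality, and (A4) holds for small $s$ because $\kappa\ge M>1$. Thus $u_t\in\mathfrak U$.

We claim that $u_t$ is the unique worst-case utility function at $z(t)$. Let $u\in\mathfrak U$ and $w:=u-u_t$. For $y\in\{t,\zeta\}$, the function $\varphi(x):=H((x-y)/s)$ is nonnegative and vanishes on the support of $u_t^{(m)}$. Integration by parts, justified by mollifying $\varphi$, gives
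$$\int w\,\varphi^{(m)}(dx)=-\int\varphi\,(-1)^{m-1}u^{(m)}(dx)\le0.$$
By Lemma 5.1(a), this says that $m!\,s^{m+1}w(y)+\int w\,V_s(\cdot-y)\,dx\ge0$. Summing over the two values of $y$, we get
$$m!\,s^{m+1}\big(w(t)+w(\zeta)\big)\ge-\int w\,(u_t-r)\,dx\ge\tfrac12\|w\|_{L^2}^2.$$
The last step uses $\|u-r\|_{L^2}\le\epsilon=\|u_t-r\|_{L^2}$. At $z(t)$, the expected utility difference is $(u(t)+u(\zeta)-1)/3$. The claim follows, and $\pi(z(t))=0$.

By Danskin's theorem, the minimum of a compact continuous family of concave functions is differentiable at an interior point where the minimizing function is unique and differentiable, and it has the same gradient there (Bertsekas 1999, Proposition B.25). Hence
$$3\nabla\pi(z(t))=\big(u_t'(t),\,u_t'(\tfrac12),\,u_t'(\zeta)\big).$$
The first coordinate is positive for small $s$. So $\Psi$ has a unique supporting plane at $z(t)$, and the ratio of the second coordinate of its normal to the first is
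$$\frac{r'(\frac12)+V_s'(\frac12-t)}{r'(t)+V_s'(0)}.$$
The curve $z(t)$ is semialgebraic. If $\Psi$ were definable, this ratio would be a definable function of $t$. Then $V'$ would be definable, contrary to Lemma 5.1(c). ∎

## 6 Conclusions

For every fixed order, the RSD constrained model can be solved in time polynomial in the input length and the number of digits required. The reason is a localization property. Between consecutive data points, and on any mesh, the computed worst-case utility function merges with the reference after a small number of contact cells.

From the third order on, this tractability cannot come from a finite conic reformulation, since none exists even for three scenarios. Our exponents depend on $m$, and we have not tried to optimize them. Whether the running time can also be made polynomial in $m$ remains open.

## Appendix: Proof of Theorem 2(i)

Let $m=2$, and fix $z\in\mathfrak Z$ and $u\in\mathfrak U$. Consider the functions $w\in\mathfrak K$ that agree with $u$ at the data points and lie pointwise between $u$ and $r$. They form a compact subset of $\mathfrak U$, and all give the same expected utility difference as $u$. Choose one that minimizes $\int(w-r)^2dx$. Put $v:=w-r$, and fix a data interval $J$.

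On a subinterval where $v>0$, the function $w$ is affine. Otherwise, replacing it by a short chord would bring it closer to $r$.

On a subinterval where $v<0$, the measure $-w''$ has at most one support point. Otherwise, restrict this measure to a compact subinterval containing two support points in its interior, and move a small fraction of the restriction to its barycenter. By Jensen's inequality this raises $w$ inside that subinterval and leaves it unchanged outside, which again brings it closer to $r$.

If $v$ has zeros in the closure of $J$, let $c$ and $d$ be the first and last. Chords of $r$ lie below $r$, so the first observation gives $v\le0$ on $[c,d]$. Any zeros $x_1<x_2$ in $(c,d)$ are thus local maxima of $v$, and replacing $w$ by $r$ on $[x_1,x_2]$ preserves concavity. By minimality, $v=0$ on $[x_1,x_2]$.

It follows that $\{v\ne0\}$ has at most four components in $J$. So $w$ has at most nine pieces in $J$, each affine or equal to $r$, with $v$ of one sign on each. The number of data intervals is bounded independently of $z$.

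The RSD constraint therefore needs to be checked only on finitely many families of piecewise polynomials, each with finitely many real parameters. In each family, membership in $\mathfrak U$ and the expected utility inequality are semialgebraic conditions on the parameters and $z$. The Tarski–Seidenberg theorem shows that $\Psi$ is semialgebraic. ∎
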